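# Gradient Confusion at Gaussian Initializations: The Sharp Effect of Width and Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how width and depth govern gradient confusion, the disagreement between the gradients of different training points, in a randomly initialized network. Let $\tau$ be the sum of the reciprocal hidden widths. For ReLU, leaky ReLU, linear, tanh and sigmoid networks, we prove that the network's gradient inner products on $N$ points match their infinite-width values to relative accuracy $\epsilon$, except with probability $CN^2e^{-c\epsilon^2/\tau}$. This exponent is optimal for ReLU. We then treat ReLU networks whose depth $\beta$ exceeds their width $\ell$, where concentration fails. There the angle between the network's gradients at two distinct unit inputs has exact order $\ell/\beta$. In classification, normalized confusion therefore tends to $1/4$ when $1\ll\beta\ll\ell$, and equals $1-\Theta((\ell/\beta)^2)$ when $\ell\ll\beta\le e^{\ell/10}$.

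## 1 Introduction

A step of stochastic gradient descent (SGD) on one example can raise the loss on another. Sankararaman, De, Xu, Huang and Goldstein (2020) called this *gradient confusion* and bounded the noise floor of SGD in terms of it. Their main theorem concerns Gaussian initialization at depth $\beta$ and width $\ell$. Its first part asserts that, for $\eta>4$ and any $N$ points in the unit ball, all gradient inner products are at least $-\eta$ with probability at least
$$1-\beta e^{-c\kappa^2\ell^2}-N^2\exp\Big(-\frac{c\,\ell^2(\eta-4)^2}{\beta(\beta+2)^4}\Big),\tag{1}$$
where $\kappa$ sets the weight variance.

For fixed $\eta$, this requires $\ell\gtrsim\beta^{5/2}$. It is also one-sided, so it cannot show that depth increases confusion. Moreover, as we show in section 3, it is false as stated.

The strongest related estimates concern the neural tangent kernel. Buchanan, Gilboa and Wright (2021) proved that this kernel concentrates for ReLU networks once the width exceeds the depth by the fourth power of a logarithm. When depth is comparable to width, moment estimates are known (Hanin and Nica, 2020a; Seleznova and Kutyniok, 2022). They do not determine the angle between two gradients in a typical network.

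**Our contributions.** We prove the following results, with all proofs in the appendix.

- We replace (1) by a two-sided estimate with failure probability $CN^2e^{-c\epsilon^2/\tau}$ (section 3). It has no logarithmic loss in width or depth, allows unequal widths, and covers tanh and sigmoid as well as ReLU. We prove a matching lower bound for ReLU.
- We find the exact order of the angle between gradients in ReLU networks that are deeper than they are wide, up to depths exponential in the width (section 4). To our knowledge, neither the rate nor the convergence of this angle to zero had been proved.
- We deduce that, in this range of depths, confusion under the logistic loss becomes maximal if and only if $\beta/\ell\to\infty$.

## 2 Gradient confusion

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|X\|_r$ for the $L^r$ norm of a random variable. The cosine similarity $\cos(u,v)$ is set to $0$ if either vector vanishes. Positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on the activation and may change between occurrences.

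**Preliminaries.** Let $g$ be a scalar network with weights $W$, and let $f_i=\mathcal L_i(g(x_i))$ be the loss on the $i$th point. With $\zeta_i=\mathcal L_i'(g(x_i))$,
$$\langle\nabla f_i,\nabla f_j\rangle=\zeta_i\zeta_jK(x_i,x_j),\qquad K(x,y)=\langle\nabla_Wg(x),\nabla_Wg(y)\rangle.\tag{2}$$
The logistic loss with label $\mathcal C(x_i)$ is $\mathcal L_i(t)=\log(1+e^{-\mathcal C(x_i)t})$.

**Definition 1.** The *gradient confusion* and the *normalized gradient confusion* are
$$\eta^*=\max_{i\ne j}\,-\langle\nabla f_i,\nabla f_j\rangle,\qquad \hat\eta=\max_{i\ne j}\,-\cos(\nabla f_i,\nabla f_j).$$

The bound in (1) holds exactly when $\eta^*\le\eta$. The normalized version is also due to Sankararaman et al., whose experiments measure cosines. Its largest value, $1$, means that two examples ask for opposite updates.

**Observations in a simplified setting.** For the linear network $g(x)=w_\beta\cdots w_1\langle w_0,x\rangle$ of width one,
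$$\nabla g(x)/g(x)=\big(x/\langle w_0,x\rangle,\ 1/w_1,\dots,1/w_\beta\big).$$
Only the first block depends on $x$. The rest has norm of order $\beta$, since the smallest $|w_p|$ has order $1/\beta$. So the lines spanned by two gradients meet at an angle of order $1/\beta$. Section 4 shows that, in a ReLU network, a block of $\ell$ layers plays the part of one scalar weight.

## 3 Effect of width at Gaussian initializations

**Setting.** Let $\ell_0=d$, $\ell_{\beta+1}=1$ and $W_p\in\mathbb R^{\ell_{p+1}\times\ell_p}$. Define
$$g(x)=W_\beta\,\sigma(W_{\beta-1}\cdots\sigma(W_0x)\cdots),\qquad \tau=\sum_{k=1}^\beta\frac1{\ell_k}.$$
Sankararaman et al. also apply $\sigma$ to the output. This can be absorbed into $\mathcal L_i$. We use their initialization.

**Strategy 1.** Set $W_p=G_p/\sqrt{\omega_p}$, where all entries of the $G_p$ are independent standard Gaussians, $\omega_0=d$, and $\omega_p=\kappa\ell_p$ for $p\ge1$.

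We assume one of the following.

- **(P1)** $\sigma(t)=\max(t,at)$ with $a\in[0,1]$, and $\kappa>0$ is arbitrary. This includes ReLU and linear networks.
- **(P2)** $\sigma$ is tanh or the sigmoid $1/(1+e^{-t})$, and $\kappa=1$.

Write $K=\sum_{p=0}^\beta\omega_pK_p$, where $K_p(x,y)=\langle\nabla_{G_p}g(x),\nabla_{G_p}g(y)\rangle$. The infinite-width kernel (Jacot et al., 2018) is defined as follows. Start from $\Sigma_0(x,y)=\langle x,y\rangle/d$. For a centered Gaussian process $u$ with covariance $\Sigma_{k-1}$, put
$$\Sigma_k(x,y)=\kappa^{-1}\mathbb E\,\sigma(u_x)\sigma(u_y),\qquad \bar\mu_k(x,y)=\kappa^{-1}\mathbb E\,\sigma'(u_x)\sigma'(u_y).$$
Then $\bar K_p=\Sigma_p\prod_{k=p+1}^\beta\bar\mu_k$ and $\bar K=\sum_p\omega_p\bar K_p$.

**Main result.** The accuracy of this approximation is controlled by $\tau$ alone.

**Theorem 1.** *Draw the weights by strategy 1 and assume (P1) or (P2).*

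1. *Let $x_1,\dots,x_N$ be nonzero points of the unit ball and let $\epsilon\in(0,1]$. With probability at least $1-CN^2\exp(-c\epsilon^2/\tau)$, for all $i,j$,*
$$|K(x_i,x_j)-\bar K(x_i,x_j)|\le\epsilon\sqrt{\bar K(x_i,x_i)\bar K(x_j,x_j)},$$
*and the same holds for every pair $K_p,\bar K_p$. On this event, for any losses,*
$$\Big|\eta^*-\max_{i\ne j}\big(-\zeta_i\zeta_j\bar K(x_i,x_j)\big)\Big|\le\epsilon\max_i\zeta_i^2\bar K(x_i,x_i).$$
2. *For ReLU, any $x\neq0$, and $\epsilon,\tau\le c$,*
$$\Pr\big[K(x,x)\ge(1+\epsilon)\bar K(x,x)\big]\ge c\exp(-C\epsilon^2/\tau).$$

With equal widths, $\ell\ge C\epsilon^{-2}\beta\log(2N/\delta)$ suffices for confidence $1-\delta$. Random data independent of the weights are covered by conditioning. The theorem also identifies the actual size of the confusion.

**Corollary 1.** *Take ReLU, $\kappa=1/2$, equal widths $\ell$ and the logistic loss. Fix distinct unit vectors $x_1,\dots,x_N\in\mathbb R^d$ with labels $\pm1$, both of which occur. If $\beta\to\infty$ and $\beta/\ell\to0$, then $\hat\eta\to1/4$ in probability, and*
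$$\frac{\eta^*}{\beta\ell}\longrightarrow\frac1{32\,d\cosh^2\big(Z/(2\sqrt d)\big)}\quad\text{in distribution},\qquad Z\sim\mathcal N(0,1).$$

This disproves (1). Take $x_2=-x_1$, the $1$-Lipschitz labeling $\mathcal C(x)=\langle x,x_1\rangle$, $\eta=5$ and $\ell=\beta^3$. Then (1) tends to $1$, while $\eta^*\to\infty$ in probability. A ReLU on the output changes nothing when both outputs are positive, and this event has probability tending to $1/2$. The argument for (1) takes the operator norms of the $W_p$ to be at most $1$, whereas for square layers they tend to $2/\sqrt\kappa$.

Thus unnormalized confusion grows with width under strategy 1. The intended conclusion, that width helps and depth hurts, does hold for $\hat\eta$, as we show next.

## 4 A sharp result on the effect of depth

**Theorem 2.** *For all $c_0,\delta\in(0,1)$ there is $\Lambda$ with the following property. Draw a ReLU network with equal widths $\ell\ge\Lambda$ by strategy 1, and suppose that*
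$$c_0\ell\le\beta\le e^{\ell/10},\qquad d\le\kappa\ell^2.$$
*Let $x,y$ be unit vectors at angle at least $c_0$, and put $\Gamma=\cos(\nabla_Wg(x),\nabla_Wg(y))$. With probability at least $1-\delta$,*
$$\frac1\Lambda\Big(\frac\ell\beta\Big)^2\le1-|\Gamma|\le1-\Gamma\le\Lambda\Big(\frac\ell\beta\Big)^2.$$

Some exponential limit on the depth is necessary. If $\beta\gg2^\ell$, then with high probability an entire layer is inactive and the gradient is zero.

**Corollary 2.** *Take the network, loss and data of corollary 1, and let $\beta,\ell\to\infty$ with $\beta\le e^{\ell/10}$. Then $\hat\eta\to1$ in probability if and only if $\beta/\ell\to\infty$. If $\liminf\beta/\ell>0$, then $(\beta/\ell)^2(1-\hat\eta)$ is bounded away from $0$ and $\infty$ in probability.*

So width proportional to depth is both necessary and sufficient to keep the initial confusion away from its maximum.

## 5 Related work

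**Connections to kernel concentration.** Arora et al. (2019) proved concentration for ReLU networks of width polynomial in the depth. The closest result to theorem 1 is theorem 2 of Buchanan et al. (2021). For equal widths, it gives relative error of order $\sqrt{\beta\log^4(\ell d)/\ell}$ with probability $1-\ell^{-10}$, uniformly over a fixed manifold. They also suggest that matching deviation lower bounds should be provable. We treat finite sets only. At the same confidence our error is $O(\sqrt{\beta\log(N\ell)/\ell})$, and the logarithm of $\ell$ disappears at constant confidence. Terjék and González-Sánchez (2025) treat piecewise linear activations and vector outputs with widths $\ell_k=k^2m$, for which $\tau\le2/m$.

**Connections to finite-width corrections.** The parameter $\tau$ appears in Hanin (2018). Hanin and Nica (2020a) estimated the second moment of $K(x,x)$, and Hanin (2022) developed expansions in $1/\ell$ that cover tanh. Seleznova and Kutyniok (2022) place $\mathbb EK(x,y)/\mathbb EK(x,x)$ between $1/4$ and $1$ in the proportional limit. The value $1/4$ for the infinite-width kernel is known (Huang et al., 2020).

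**Other work on depth.** Jakub and Nica (2023) predicted that the angle between hidden representations decays exponentially at finite width. Li and Nica (2024) derived a diffusion limit for it, and Matzberger and Prochno (2026) study it for $\beta=o(\ell)$. Theorem 2 concerns gradients, whose angle decays only polynomially.

**Sources of the techniques.** Layerwise martingales combined with contraction of angles come from Buchanan et al. Gaussian conditioning is standard (Bolthausen, 2014; Arora et al., 2019; Yang, 2020). Lemma A.1 is a form of the sign symmetry of Hanin and Nica (2020b). The length argument in lemma A.4 is related to Hanin, Jeong and Rolnick (2021), and recursion (12) is of the type studied by Kesten (1973).

## 6 Discussion

Confusion at initialization is governed by the ratio of depth to width. When this ratio is small, the infinite-width kernel predicts it, with an error whose order is now known. When the ratio is large, ReLU gradients collapse onto one line, and examples with opposite labels nearly cancel.

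Our results concern fully connected networks without biases, and say nothing about later stages of training. Theorem 1 does not cover every activation and variance allowed by Sankararaman et al., and theorem 2 is specific to ReLU. We have not identified the limit law of $\hat\eta$ at a fixed ratio $\beta/\ell$.

# Appendix

Appendix A.1 fixes notation and proves a symmetry lemma. Appendix A.2 proves theorem 1 and corollary 1. Appendix A.3 proves theorem 2 and corollary 2. Appendix B contains two general lemmas on sums.

## A Missing proofs

### A.1 Backpropagation and a helper lemma

For an input $x$, set $h_0=x/\sqrt d$, $\delta_{\beta+1}=1$, and
$$h_k=\frac{\sigma(G_{k-1}h_{k-1})}{\sqrt{\kappa\ell_k}},\quad D_k=\frac{\operatorname{diag}\sigma'(G_{k-1}h_{k-1})}{\sqrt{\kappa\ell_k}},\quad b_k=G_k^\top\delta_{k+1},\quad\delta_k=D_kb_k.$$
Then $g=G_\beta h_\beta$ and $\nabla_{G_p}g=\delta_{p+1}h_p^\top$. Let $\mathcal F_k$ be generated by $G_0,\dots,G_{k-1}$. It determines $h_k$ and $D_k$.

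Under (P1), rescaling $h_0$ or changing $\kappa$ in these recursions multiplies all $K_p$ and $\bar K_p$ by a common factor. We therefore take $\|h_0\|=1$ and $\kappa=(1+a^2)/2$ in the recursions, keeping the original weights $\omega_p$.

Under (P1) we also put $\hat h_0=h_0$ and let $\hat h_k$ be the unit vector along $\sigma(G_{k-1}\hat h_{k-1})$. If that vector vanishes, we take the first basis vector. We compute $D_k$ from $\hat h_{k-1}$. This changes no gradient, because an inactive layer makes all gradients zero under either convention.

**Lemma A.1.** *Assume (P1) and fix an input. For $0\le p\le\beta$, the tuple $(D_{p+1},\dots,D_\beta,\|\delta_{p+1}\|,b_p)$ is independent of $\mathcal F_p$. Given its other entries, $b_p\sim\mathcal N(0,\|\delta_{p+1}\|^2I)$.*

*Proof.* The case $p=\beta$ is immediate. Assume the claim for $p+1$. Let $U$ consist of $D_{p+2},\dots,D_\beta$ and the numbers $|(b_{p+1})_i|$. We can write $(b_{p+1})_i=\varepsilon_i'|(b_{p+1})_i|$, where the $\varepsilon_i'$ are independent fair signs and $\varepsilon'$, $U$, $\mathcal F_{p+1}$ are independent.

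Let $w_i$ be the rows of $G_p$, and let $\varepsilon_i=\operatorname{sign}\langle w_i,\hat h_p\rangle$. Given $\mathcal F_p$ and $U$, the $\varepsilon_i$ are fair signs, the $\varepsilon_i'w_i$ are standard Gaussian vectors, and all of these are independent. The claim follows because $D_{p+1}$ is a function of $\varepsilon$ and
$$b_p=\sum_i(D_{p+1})_{ii}\,|(b_{p+1})_i|\;\varepsilon_i'w_i.\qquad\square$$

### A.2 Proofs of theorem 1 and corollary 1

We prove a statement about the first $m$ layers, which theorem 2 also needs. Fix inputs $x,y$ and $\epsilon\le c$. Put $\tau_m=\sum_{k=1}^m1/\ell_k$ and $r=\epsilon^2/\tau_m$. Call an event *likely* if its probability is at least $1-Ce^{-r}$. We may assume $r\ge1$.

**Proposition A.2.** *Let $1\le m\le\beta$ under (P1), or $m=\beta$ under (P2). Put $\bar K_p^m=\Sigma_p\prod_{k=p+1}^m\bar\mu_k$. It is likely that, for all $0\le p\le m$,*
$$\big|K_p(x,y)-\bar K^m_p(x,y)\langle\delta_{m+1}(x),\delta_{m+1}(y)\rangle\big|\le C\epsilon\sqrt{\bar K^m_p(x,x)\bar K^m_p(y,y)}\;\|\delta_{m+1}(x)\|\|\delta_{m+1}(y)\|.$$

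Part 1 of theorem 1 follows by taking $m=\beta$, rescaling $\epsilon$, and using a union bound over pairs. Cauchy–Schwarz passes from the $K_p$ to $K$, and (2) gives the statement about $\eta^*$.

*Proof.* We use three terms for sequences indexed by $k\le m$.

- A *fluctuation* is an adapted sequence, running up or down the layers, with $\mathbb E[e^{\lambda X_k}\mid\text{past}]\le e^{C\lambda^2/\ell_k}$ for $|\lambda|\le c\ell_k$. Averages of $\ell_k$ conditionally independent centered variables of bounded subexponential norm are fluctuations. So are finite combinations of fluctuations with bounded predictable coefficients.
- A *remainder* is any sequence with $\|Y_k\|_r\le Cr/\ell_k$.
- A sequence is *negligible* if its sum over every interval is $O(\epsilon)$.

By lemma B.1, it is likely that a fluctuation $X$ is negligible with $\sum X_k^2=O(\epsilon^2)$, and that a remainder $Y$ has $\sum|Y_k|=O(\epsilon^2)$. We use this a bounded number of times and work on the intersection of the resulting events.

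**Forward pass.** Let $\mu_k=\operatorname{Tr}(D_k(x)D_k(y))$ and $\mu_k^*=\mathbb E[\mu_k\mid\mathcal F_{k-1}]$, so that $\mu_1^*=\bar\mu_1$. In each case below, $\bar\mu_k\ge c$ for $k\ge2$, and also for $k=1$ when $x=y$. We show that it is likely that
$$\langle h_k(x),h_k(y)\rangle=\Sigma_k(x,y)+O(\epsilon)\sqrt{\Sigma_k(x,x)\Sigma_k(y,y)}\qquad(k\le m),\tag{3}$$
$$\big(\log(\mu_k^*/\bar\mu_k)\big)_{2\le k\le m}\ \text{ is negligible}.\tag{4}$$
Since $(\mu_k-\mu_k^*)/\max(\mu_k^*,c)$ is a fluctuation, expanding the logarithm then gives (4) with $\mu_k$ in place of $\mu_k^*$.

*Case (P1).* Let $\theta_k$ be the angle between $\hat h_k(x)$ and $\hat h_k(y)$, and let $s_k=1-\cos\theta_k$. Put $\Delta=(1-a)^2/(1+a^2)$. For $s=1-\cos\theta$ define
$$\varphi(s)=s-\frac\Delta\pi(\sin\theta-\theta\cos\theta),\qquad\text{so that}\quad\varphi'(s)=1-\frac{\Delta\theta}\pi.$$
The arc-cosine formulas (Cho and Saul, 2009) give $\Sigma_k=1-\bar s_k$, where $\bar s_0=s_0$ and $\bar s_k=\varphi(\bar s_{k-1})$. They also give $\bar\mu_k=\varphi'(\bar s_{k-1})$ and $\mu_k^*=\varphi'(s_{k-1})$. The function $\varphi$ is increasing and concave, with
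$$s/2\le\varphi(s)\le s-c\Delta s^{3/2}.\tag{5}$$

At layer $k$, write $s=s_{k-1}$ and $u=D_k(x)G_{k-1}\hat h_{k-1}(x)$, and define $v$ likewise for $y$. Set
$$X^1=\|u\|^2-1,\quad X^2=\|v\|^2-1,\quad X^3=\frac{\|u-v\|^2}{2\varphi(s)}-1,\quad X^4=\frac{\|u\|^2-\|v\|^2}{\sqrt{2\varphi(s)}},$$
with $X^3=X^4=0$ if $s=0$. These are fluctuations, because $\sigma$ is $1$-Lipschitz and the two preactivations of a neuron differ by a Gaussian of variance $2s\le4\varphi(s)$.

In particular $\|h_k(x)\|^2=\prod_{j\le k}(1+X_j^1)=1+O(\epsilon)$, and likewise for $y$. This settles the case $s_0=0$. Otherwise,
$$s_k=\varphi(s)\,\frac{1+X^3-(X^4)^2/(\|u\|+\|v\|)^2}{\sqrt{(1+X^1)(1+X^2)}}.$$
Hence $\xi_k=\log(s_k/\varphi(s_{k-1}))$ is negligible. The errors $e_k=\log(s_k/\bar s_k)$ satisfy $e_k=\alpha_ke_{k-1}+\xi_k$ with $\alpha_k\in[0,1]$, since $0\le s\varphi'(s)/\varphi(s)\le1$. Lemma B.2 gives $e_k=O(\epsilon)$, which proves (3).

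If $\Delta=0$, then (4) is trivial. Suppose $\Delta>0$. For $k\ge1$ we have $\bar s_k\le2-\Delta$, hence $s_k\le2-\Delta/2$, and (5) gives $\bar s_k\le C/k^2$. Put $\psi(s)=\log(\varphi(s)/s)$. The sequence
$$\psi(s_k)-\psi(\bar s_k)=e_{k+1}-e_k-\xi_{k+1}\tag{6}$$
is negligible by telescoping.

On $s\le2-\Delta/2$, the function $\Xi=\log\varphi'-\frac32\psi$ is smooth in $\theta$. Its $\theta$-derivative vanishes at $0$, because $\psi=-2\Delta\theta/(3\pi)+O(\theta^2)$. So $\Xi$ is Lipschitz in $s$, and $\sum_k|\Xi(s_k)-\Xi(\bar s_k)|\le C\epsilon\sum_k\bar s_k=O(\epsilon)$. Together with (6), this proves (4).

*Case tanh.* Let $q_k,q_k'\in(0,1]$ be the squared norms of $h_k(x),h_k(y)$, and let $\rho_k$ be their cosine. Bars denote infinite-width values. For standard Gaussians $\gamma,\gamma'$ of correlation $\rho$, put
$$H(q,q',\rho)=\frac{\mathbb E\,\sigma(\sqrt q\gamma)\sigma(\sqrt{q'}\gamma')}{\sqrt{qq'}},\qquad M(q,q',\rho)=\mathbb E\,\sigma'(\sqrt q\gamma)\sigma'(\sqrt{q'}\gamma').$$
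Let $F(q)=H(q,q,1)$ and $\Psi=H/\sqrt{F(q)F(q')}$.

These functions are smooth on $[0,1]^2\times[-1,1]$. Indeed, $\tanh(\sqrt qt)/\sqrt q$ is smooth in $(q,t)$ with polynomially bounded derivatives, and Gaussian integration by parts handles derivatives in $\rho$. Also $F,M\ge c$. Expanding tanh gives $H=\rho(1-q-q')+O((q+q')^2)$ and $M=1-q-q'+O((q+q')^2)$. Therefore both
$$\Psi-\rho\qquad\text{and}\qquad\log M-\tfrac12\log F(q)-\tfrac12\log F(q')\tag{7}$$
are $O((q+q')^2)$. By Taylor's theorem, their derivatives in $q,q'$ are $O(q+q')$, and their derivatives in $\rho$ are $O((q+q')^2)$.

Since $|\tanh t|\le|t|$, there are fluctuations $X^1,X^2,X^3$ with
$$q_k=q_{k-1}F(q_{k-1})(1+X^1_k),\quad q'_k=q'_{k-1}F(q'_{k-1})(1+X^2_k),\quad\langle h_k(x),h_k(y)\rangle=\sqrt{q_{k-1}q'_{k-1}}\,(H+X_k^3).$$
The function $qF(q)$ increases and $F$ decreases. As before, lemma B.2 gives $\log(q_k/\bar q_k)=O(\epsilon)$, and telescoping shows that $\log(F(q_k)/F(\bar q_k))$ is negligible. From $F(q)\le1-cq$ we get $\bar q_k\le C/(k+1)$. The same statements hold for $q'$.

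It follows that each function in (7) differs between $(q_k,q_k',\rho_k)$ and $(\bar q_k,\bar q_k',\bar\rho_k)$ by at most $C(k+1)^{-2}(\epsilon+|\rho_k-\bar\rho_k|)$. Moreover, $\rho_k-\Psi(q_{k-1},q'_{k-1},\rho_{k-1})$ is a fluctuation plus $O(\sum_i(X^i_k)^2)$, so it is negligible. Hence
$$|\rho_k-\bar\rho_k|\le C\epsilon+C\sum_{j<k}(j+1)^{-2}|\rho_j-\bar\rho_j|.$$
Gronwall's inequality gives $\rho_k-\bar\rho_k=O(\epsilon)$, proving (3). The estimate for the second function in (7) then proves (4).

*Case sigmoid.* View the Gram matrix $Q_k$ of $h_k(x),h_k(y)$ as a vector in $\mathbb R^3$. It lies in the compact convex set of covariance matrices with diagonal at most $1$. We have $Q_k=\Psi(Q_{k-1})+X_k$ and $\mu_k^*=M(Q_{k-1})$, where the coordinates of $X$ are fluctuations, $\Psi$ and $M$ are smooth, and $M\ge c$.

We have $|\sigma|\le1$, $|\sigma'|\le1/4$ and $|\sigma''|\le1/10$. Gaussian integration by parts therefore bounds the absolute row sums of the Jacobian $\Psi'$ by $1/16+1/10<1/2$. So $e_k=Q_k-\bar Q_k$ satisfies $\sum\|e_k\|_\infty^2\le4\sum\|X_k\|_\infty^2=O(\epsilon^2)$. Since $\Sigma_k(x,x)\ge1/4$ for $k\ge1$, this proves (3).

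Define bounded deterministic vectors by $w_m=0$ and $w_k=\nabla\log M(\bar Q_k)+\Psi'(\bar Q_k)^\top w_{k+1}$. Then
$$\log\frac{M(Q_k)}{M(\bar Q_k)}=\langle w_k,e_k\rangle-\langle w_{k+1},e_{k+1}\rangle+\langle w_{k+1},X_{k+1}\rangle+O(\|e_k\|^2).$$
This sequence is negligible, proving (4).

**Directions used by the forward pass.** From now on we use (3) and (4) for all three pairs of inputs from $\{x,y\}$. Let $P_k$ project onto the span of $h_k(x),h_k(y)$, using the $\hat h_k$ under (P1). For $z\in\{x,y\}$ put
$$n_k(z)=\|\delta_{m+1}(z)\|\prod_{j=k}^m\bar\mu_j(z,z)^{1/2}.$$
We claim that there are variables $U_k$ with $\|U_k\|_{2r}\le C\sqrt r$ such that, on the event (4),
$$\|P_kb_k(z)\|\le U_k\,\big(\|\delta_{k+1}(z)\|+n_{k+1}(z)\big)\qquad(1\le k\le m).\tag{8}$$
Under (P1) this follows from lemma A.1, since $P_k$ is $\mathcal F_k$-measurable and has rank at most two.

Under (P2), let $v_k$ be an $\mathcal F_k$-measurable unit vector, and put $v_j=D_j(z)G_{j-1}v_{j-1}$ for $j>k$. Then $\langle b_k(z),v_k\rangle=G_\beta v_\beta$. Given $\mathcal F_{j-1}$, the ratio $\|v_j\|^2/\|v_{j-1}\|^2$ is an average of $\ell_j$ independent copies of $\sigma'(u)^2\gamma^2$. Here $u$ is a preactivation, and $\gamma$ is standard and jointly Gaussian with $u$.

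Now $\sigma'(u)^2$ decreases in $|u|$, while $\mathbb E[\gamma^2\mid u]$ is nondecreasing in $|u|$. So the ratio has conditional mean at most $\mu_j^*=\mu_j^*(z,z)$. Since $\mu_j^*\ge c$, the ratio is at most $\mu_j^*e^{X_j}$ for a fluctuation $X$. Therefore
$$\mathbb E\Big(\|v_\beta\|^2\Big/\prod_{j>k}\mu_j^*\Big)^r\le e^{Cr^2\tau}\le e^{Cr}.$$
Thus $G_\beta v_\beta/\prod_{j>k}(\mu_j^*)^{1/2}$ has $L^{2r}$ norm at most $C\sqrt r$. Applying this to an orthonormal basis of the range of $P_k$, and using (4), proves (8).

**Decoupling.** Take independent copies $G_k'$ and set
$$\check G_k=G_kP_k+G_k'(I-P_k),\qquad\tilde G_k=G_k(I-P_k)+G_k'P_k.$$
Given the earlier layers, this is an orthogonal transformation of $(G_k,G_k')$. So all the $\check G_k,\tilde G_k$ are independent standard Gaussian matrices.

Both forward passes are functions of the $\check G_k$. Let $\mathcal B_k$ be generated by all the $\check G_j$ and by $\tilde G_k,\dots,\tilde G_\beta$. Then $\delta_{k+1}(z)$ is $\mathcal B_{k+1}$-measurable, and $\tilde G_k$ is independent of $\mathcal B_{k+1}$.

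Fix $z,z'\in\{x,y\}$, and let primes refer to $z'$. Put $T_k=\langle\delta_k,\delta_k'\rangle=b_k^\top Ab_k'$, where $A=D_kD_k'$ is diagonal with entries in $[0,2/\ell_k]$. Write $b_k=\tilde b+u$, with $\tilde b=\tilde G_k^\top\delta_{k+1}$ and $u=P_k(b_k-\tilde b)$. Then
$$\tilde b^\top A\tilde b'=\mu_kT_{k+1}+\|\delta_{k+1}\|\|\delta_{k+1}'\|X_k,$$
where $X$ is a fluctuation for the filtration $(\mathcal B_k)$, running down the layers. The other terms of $T_k$ total at most
$$\|u\|\|P_kA\tilde b'\|+\|u'\|\|P_kA\tilde b\|+2\|u\|\|u'\|/\ell_k$$
in absolute value. Given $\mathcal B_{k+1}$, the vectors $P_k\tilde b$ and $\ell_kP_kA\tilde b$ are centered Gaussians in dimension at most two, with variances $O(\|\delta_{k+1}\|^2)$. By (8) and Cauchy–Schwarz, there is a remainder $Y$ with
$$\big|T_k-\mu_kT_{k+1}-\|\delta_{k+1}\|\|\delta'_{k+1}\|X_k\big|\le Y_k(\|\delta_{k+1}\|+n_{k+1})(\|\delta'_{k+1}\|+n'_{k+1}).\tag{9}$$

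**Backward pass.** The proposition is trivial if $\delta_{m+1}(x)$ or $\delta_{m+1}(y)$ vanishes. Otherwise put
$$\hat T_k=\frac{T_k}{n_kn_k'},\qquad\alpha_k=\frac{\bar\mu_k(z,z')}{\sqrt{\bar\mu_k(z,z)\bar\mu_k(z',z')}}\in[0,1].$$
For $k\ge2$, (4) gives $\Pi_k:=\prod_{j=k}^m(\mu_j/\bar\mu_j)=1+O(\epsilon)$. Let $w_k$ be $\|\delta_{k+1}\|\|\delta'_{k+1}\|/(\Pi_kn_kn_k')$, truncated at a large constant and set to zero when undefined. It is $\mathcal B_{k+1}$-measurable, so $(w_kX_k)$ is a fluctuation.

Suppose that $k\ge2$ and that $\|\delta_j\|\le2n_j$ for both inputs and all $k<j\le m+1$. This holds for $k=m$. Then the truncation is inactive for $j\ge k$, and (9) gives
$$\hat T_j/\Pi_j=\alpha_j\hat T_{j+1}/\Pi_{j+1}+w_jX_j+O(Y_j)\qquad(k\le j\le m).$$
By lemma B.2,
$$\hat T_k=\hat T_{m+1}\prod_{j=k}^m\alpha_j+O(\epsilon),\tag{10}$$
with a constant independent of $k$. For $z=z'$ this gives $\|\delta_k\|\le2n_k$, so the induction continues down to $k=2$. One more use of (9), with $\mu_1=\bar\mu_1+O(\epsilon)$, proves (10) for $k=1$. Multiplying (3) at $k=p$ by (10) at $k=p+1$ proves the proposition. $\square$

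**Proof of theorem 1, part 2.** Let $B_k$ be the number of active neurons in layer $k$. These are independent $\operatorname{Bin}(\ell_k,1/2)$ variables, and $\bar K_p(x,x)=1$ in our normalization. By lemma A.1, given all the $D_k$, each $K_p(x,x)=\|h_p\|^2\|\delta_{p+1}\|^2$ has the law of $\prod_{k=1}^\beta(2\chi^2_{B_k}/\ell_k)$, with independent factors.

The ratio $Y=K(x,x)/\bar K(x,x)$ is a convex combination of the $K_p(x,x)$. Each factor above is $1+X_k\le e^{X_k}$ for a fluctuation $X$. So for integers $2\le q\le c/\tau$, Jensen's inequality gives
$$\mathbb EY^{2q}\le e^{Cq^2\tau},\qquad\mathbb EY^q\ge\prod_k\mathbb E(2B_k/\ell_k)^q.$$
Expanding the power shows that $\mathbb E(2B_k/\ell_k)^q=\mathbb E\,2^{R}$, where $R$ is $q$ minus the number of distinct values among $q$ uniform draws from $\{1,\dots,\ell_k\}$. Since $\mathbb ER\ge cq^2/\ell_k$, we get $\mathbb EY^q\ge e^{cq^2\tau}$. The Paley–Zygmund inequality yields
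$$\Pr\big[Y\ge2^{-1/q}e^{cq\tau}\big]\ge\tfrac14e^{-Cq^2\tau}.$$
Take $q=\lceil C'(\epsilon/\tau+\tau^{-1/2})\rceil$ with $C'$ large. $\square$

**Proof of corollary 1.** For distinct inputs, write $\bar s_k=1-\cos\bar\theta_k$. Then $\bar\theta_k\downarrow0$ and $\bar\theta_{k+1}=\bar\theta_k-\bar\theta_k^2/(3\pi)+O(\bar\theta_k^3)$, so $k\bar\theta_k\to3\pi$. By dominated convergence,
$$\frac1m\sum_{p=1}^m\cos\bar\theta_p\prod_{k=p}^{m-1}\Big(1-\frac{\bar\theta_k}\pi\Big)\longrightarrow\int_0^1t^3\,dt=\frac14.\tag{11}$$
In the original scaling, $\bar K(x_i,x_i)=1+\beta\ell/(2d)$. Theorem 1 therefore gives $K(x_i,x_i)\sim\beta\ell/(2d)$ and $K(x_i,x_j)\sim\beta\ell/(8d)$ for $i\ne j$, in probability. Since $\zeta_i$ has the sign of $-\mathcal C(x_i)$, we obtain $\hat\eta\to1/4$.

Given $\mathcal F_\beta$, the outputs are centered Gaussians with covariances $K_\beta(x_i,x_j)\to1/d$. They thus converge jointly to one common variable $g_\infty=Z/\sqrt d$. For opposite labels, $\zeta_i\zeta_j\to-1/(4\cosh^2(g_\infty/2))$. Now apply (2). $\square$

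### A.3 Proofs of theorem 2 and corollary 2

Throughout, $\sigma$ is ReLU and $\ell$ is large. Write $X\lesssim Y$ if, for every $\delta>0$, there is $\Lambda=\Lambda(c_0,\delta)$ such that $\Pr[X\le\Lambda Y]\ge1-\delta$ for all admissible parameters with $\ell\ge\Lambda$.

Let $\mathcal G_k$ be the event that, in each layer $j\le k$, both inputs activate at least $\ell/4$ neurons and, if $j\ge2$, share an active neuron. We have $\theta_j\le\pi/2$ for $j\ge1$. Hoeffding's inequality therefore gives
$$\Pr[\mathcal G_\beta^c]\le\beta\big(2e^{-\ell/8}+(3/4)^\ell\big)\to0.$$
On $\mathcal G_\beta$, both outputs are almost surely nonzero.

We study the gradient through a random directional derivative. Let $\dot G=(\dot G_0,\dots,\dot G_{\beta-1})$ be independent standard Gaussian matrices. The derivative of $h_k$ in this direction satisfies $\dot h_0=0$ and
$$\dot h_k=D_k(G_{k-1}\dot h_{k-1}+\dot G_{k-1}h_{k-1}).$$
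We will use that independent chi variables satisfy $\mathbb E[\chi_{n-1}/\chi_n]=1$ for $n\ge2$, by their gamma-function moments. We first prove two helper lemmas.

**Lemma A.3 (One block).** *Run $n\le\ell$ layers from $(h_0,\dot h_0)=(u,t)$ and from $(u',t)$, with the same matrices, where $u,u'$ are unit vectors at angle $\theta$. Let $\Phi,\Phi'$ be the two values of $\dot h_n/\|h_n\|$. Let $E_k$ be the event that both runs activate at least $\ell/4$ neurons in each of the first $k$ layers. With $\rho=(\ell+\|t\|^2)^{1/2}$,*
$$\mathbb E\|\Phi\|1_{E_n}\le C\rho,\qquad\mathbb E\|\Phi-\Phi'\|1_{E_n}\le C\rho\sqrt{\ell\theta},\qquad\mathbb E\,\theta_n1_{E_n}\le C/n.$$

*Proof.* Given the past, each of $\|h_k\|^2$, $\|h_k-h_k'\|^2$ and $\|\dot h_k\|^2$ is an average of $\ell$ independent terms. By symmetry under negating a neuron's weights, their means are at most $\|h_{k-1}\|^2$, $\|h_{k-1}-h'_{k-1}\|^2$ and $\|\dot h_{k-1}\|^2+\|h_{k-1}\|^2$ respectively. Their second moments are at most $1+C/\ell$ times the squares of these bounds.

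For $B\sim\operatorname{Bin}(\ell,1/2)$, a second-order expansion around $B=\ell/2$ gives
$$\mathbb E\big[(2\chi_B^2/\ell)^{-2}1_{B\ge\ell/4}\big]=\mathbb E\frac{\ell^2\,1_{B\ge\ell/4}}{4(B-2)(B-4)}\le1+\frac C\ell.$$
Iterating over at most $\ell$ layers, the $L^4$ norms of
$$\|h_k\|,\qquad 1_{E_k}/\|h_k\|,\qquad\|h_k-h_k'\|,\qquad\|\dot h_k\|$$
are at most $C$, $C$, $C\theta$ and $C\rho$ respectively. The same holds for the other run. The first claim follows.

A neuron of layer $k+1$ is active in exactly one run with probability $\theta_k/\pi$. This event depends only on the direction of a planar projection of the neuron's weights. Conditioning on it therefore at most doubles the second moment of any linear form in the neuron's rows of $G_k,\dot G_k$. Separating these neurons gives
$$\mathbb E\big[\|\dot h_{k+1}-\dot h'_{k+1}\|^2\mid\text{past}\big]\le\|\dot h_k-\dot h_k'\|^2+\|h_k-h_k'\|^2+C\theta_k\big(\|\dot h_k\|^2+\|h_k\|^2+\|\dot h'_k\|^2+\|h'_k\|^2\big).$$
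Multiply by $1_{E_k}\ge1_{E_{k+1}}$, use $\theta_k\le\pi\|h_k-h_k'\|/\|h_k\|$ and Hölder's inequality, and sum over $k$. This gives $\mathbb E\|\dot h_n-\dot h_n'\|^21_{E_n}\le C\ell\theta\rho^2$. The second claim follows from Hölder's inequality and
$$\|\Phi-\Phi'\|\le\frac{\|\dot h_n-\dot h_n'\|}{\|h_n\|}+\frac{\|\dot h_n'\|\|h_n-h_n'\|}{\|h_n\|\|h_n'\|}.$$

Finally, let $v_k=\|h_k\|\|h_k'\|$ and $a_k=\mathbb E\,v_ks_k=\mathbb E[v_k-\langle h_k,h_k'\rangle]$. By Cauchy–Schwarz, $v_k$ is a supermartingale, so $\mathbb Ev_k\le1$. Using (5) and Hölder's inequality,
$$a_{k+1}\le\mathbb E\,v_k\varphi(s_k)\le a_k-c\,\mathbb E\,v_ks_k^{3/2}\le a_k-ca_k^{3/2}.$$
Thus $a_n\le C/n^2$, and $\mathbb E\,\theta_n1_{E_n}\le C(a_n\,\mathbb E[1_{E_n}/v_n])^{1/2}\le C/n$. $\square$

**Lemma A.4 (Decay of the angle).** *For $k\ge\ell$, we have $\mathbb E\sqrt{\ell\theta_k}\,1_{\mathcal G_k}\le Ce^{-ck/\ell}$.*

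*Proof.* Lemma A.3 handles $k=\ell$. We show that each further layer contributes a factor $1-c/\ell$. Condition on the past, let $\theta\in(0,\pi/2]$ be the incoming angle, and let $\tilde\theta$ be the angle between the two preactivation vectors. An incoming angle of zero stays zero.

For a standard Gaussian vector $w$, the hyperplane $w^\perp$ separates the preactivation vectors with probability $\tilde\theta/\pi$. Since $G^\top w$ is rotation invariant, $\mathbb E\tilde\theta=\theta$.

With independent $\chi\sim\chi_\ell$, $\chi'\sim\chi_{\ell-1}$ and $Z\sim\mathcal N(0,1)$, the angle $\tilde\theta$ is distributed as the argument of $(\chi\cos\theta+Z\sin\theta,\ \chi'\sin\theta)$. Hence
$$\tan(\tilde\theta-\theta)=\frac{\sin\theta\,[(\chi'-\chi)\cos\theta-Z\sin\theta]}{\chi\cos^2\theta+\chi'\sin^2\theta+Z\sin\theta\cos\theta}.$$
With probability at least $c$, we have $\chi'-\sqrt\ell\in[1,2]$, $\chi-\sqrt\ell\in[-1,0]$ and $Z\in[-2,-1]$. On that event $\tilde\theta-\theta\ge c\theta/\sqrt\ell$. Therefore
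$$\mathbb E\sqrt{\tilde\theta/\theta}=1-\tfrac12\mathbb E\Big(\sqrt{\tilde\theta/\theta}-1\Big)^2\le1-c/\ell.$$

Now condition on $\tilde\theta$, and join the normalized preactivations by the shorter great-circle arc. A shared active neuron is active along the whole arc. In that case the outgoing angle is at most the length of the image of the arc under $e\mapsto\sigma(e)/\|\sigma(e)\|$. At each point of the arc, the position and unit tangent form a uniform orthonormal pair $(e,e')$. Let $S(e,e')$ be the speed of the image, taken to be zero if $\sigma(e)=0$.

Realize $(e,e')$ by applying Gram–Schmidt to independent standard Gaussian vectors $\gamma,\gamma'$. The speed at $\gamma$ in direction $\gamma'$ is then $S\chi_{\ell-1}/\chi_\ell$, with independent factors. On the other hand, given the number $B$ of positive coordinates of $\gamma$, this speed has the law of $\chi_{B-1}/\chi_B$ if $B\ge2$, and is zero otherwise. Hence $\mathbb ES\le1$.

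So the outgoing angle, restricted to the event of a shared neuron, has conditional mean at most $\tilde\theta$. Jensen's inequality completes the step. $\square$

**Proof of theorem 2.** Put $V_p(z)=\nabla_{G_p}g(z)/g(z)$ and $V=(V_0,\dots,V_{\beta-1})$. Since $g=\langle b_p,h_p\rangle$, lemma A.1 shows that $\|V_p(z)\|=1/|Z_p(z)|$ on $\mathcal G_\beta$, where each $Z_p(z)$ is a standard Gaussian. With $t_k=\dot h_k/\|h_k\|$,
$$\langle V,\dot G\rangle=\frac{G_\beta t_\beta}{G_\beta\hat h_\beta}.$$
Given the weights, this is a centered Gaussian of variance $\|V\|^2$. Bounds in probability therefore pass between $|\langle V,\dot G\rangle|$ and $\|V\|$ in both directions. The same is true for $V(x)-V(y)$ and for sub-blocks of $V$.

**Step 1: $\|V(x)\|\lesssim\beta/\sqrt\ell$.** Cut the network at the layers $k_j=\min(j\ell,\beta)$, for $0\le j\le J=\lceil\beta/\ell\rceil$. Let $\Phi_j^z(t)$ be the output of block $j$, as in lemma A.3, when it is started from $(\hat h_{k_{j-1}}(z),t)$. Define
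$$L_j(v)=\frac{\langle b_{k_j}(x),v\rangle}{\langle b_{k_j}(x),\hat h_{k_j}(x)\rangle}.$$
Suppose $v$ is determined by $\mathcal F_{k_j}$ and $\dot G$. By lemma A.1, on $\mathcal G_\beta$ we have $|L_j(v)|\le\|v\|(1+|\xi|)$, where $\xi$ is a standard Cauchy variable independent of $\mathcal F_{k_j}$ and $\dot G$.

The contribution of block $j$ to $\langle V(x),\dot G\rangle$ is $L_j(\Phi_j^x(0))$. By lemma A.3, the probability that $\mathcal G_\beta$ holds and this contribution exceeds $u\sqrt\ell$ in absolute value is at most $C/u$. The norm of the corresponding block $V^{(j)}$ of $V(x)$ obeys the same tail bound. Integrating gives $\mathbb E\min(\|V^{(j)}\|^2,u^2\ell)1_{\mathcal G_\beta}\le Cu\ell$. Summing over $j$,
$$\Pr\big[\|V(x)\|\ge u\sqrt\ell,\ \mathcal G_\beta\big]\le CJ/u.$$
This proves step 1.

The tail bound on each contribution also gives $\mathbb E|\langle V,\dot G\rangle|^{1/2}1_{\mathcal G_\beta}\le CJ\ell^{1/4}$. Averaging over $G_\beta$ alone, $\log|\langle V,\dot G\rangle|$ has mean $\log\|t_\beta\|$. By Jensen's inequality, $\|t_\beta\|$ satisfies the same moment bound. This argument applies at every depth and to either input, so
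$$\mathbb E\|t_{k_j}(y)\|^{1/2}1_{\mathcal G_{k_j}}\le Cj\ell^{1/4}.$$

**Step 2: $\|V(x)-V(y)\|\lesssim\sqrt\ell$ when $\beta\ge\ell$.** The chain rule gives
$$L_j(\Phi_j^x(t))=L_j(\Phi_j^x(0))+L_{j-1}(t).$$
Put $u_j=t_{k_j}(y)$, so that $u_0=0$ and $u_j=\Phi_j^y(u_{j-1})$. Telescoping yields
$$L_J(u_J)-\langle V(x),\dot G\rangle=\sum_{j=1}^JL_j\big(\Phi_j^y(u_{j-1})-\Phi_j^x(u_{j-1})\big).$$
We bound the absolute moment of order $1/4$ of each term on $\mathcal G_\beta$. For $j=1$, the first estimate of lemma A.3 gives $C\ell^{1/8}$. For $j\ge2$, its second estimate gives
$$C\,\mathbb E\big[(\ell\theta_{k_{j-1}})^{1/8}(\ell+\|u_{j-1}\|^2)^{1/8}1_{\mathcal G_{k_{j-1}}}\big]\le Ce^{-cj}j^{1/2}\ell^{1/8}.$$
Here we used Cauchy–Schwarz, lemma A.4 and the last estimate of step 1. These bounds are summable, and $t\mapsto t^{1/4}$ is subadditive. So the whole sum is $\lesssim\sqrt\ell$ in absolute value.

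The remaining difference satisfies
$$\big|\langle V(y),\dot G\rangle-L_J(u_J)\big|=\left|\frac{G_\beta u_J\cdot G_\beta(\hat h_\beta(x)-\hat h_\beta(y))}{G_\beta\hat h_\beta(x)\cdot G_\beta\hat h_\beta(y)}\right|\lesssim\|u_J\|\theta_\beta\lesssim\frac{J^2e^{-cJ}}{\sqrt\ell}.$$
This proves step 2. In addition, $\Pr[g(x)g(y)<0\mid\mathcal F_\beta]=\theta_\beta/\pi$ on $\mathcal G_\beta$. So the two outputs have the same sign with probability tending to one.

**Step 3: $\beta/\sqrt\ell\lesssim\|V(x)\|+\sqrt\ell$.** For the input $x$, write $t_k=\lambda_k\hat h_k+t_k^\perp$ with $t_k^\perp\perp\hat h_k$, and let $R_k=\|t_k^\perp\|$. Given the past, the vectors
$$G_{k-1}\hat h_{k-1}\qquad\text{and}\qquad\frac{G_{k-1}t_{k-1}^\perp+\dot G_{k-1}\hat h_{k-1}}{\sqrt{1+R_{k-1}^2}}$$
are independent standard Gaussians. Restricting them to the $B_k$ active coordinates gives
$$R_k=A_k\sqrt{1+R_{k-1}^2},\qquad\lambda_k=\lambda_{k-1}+\sqrt{1+R_{k-1}^2}\;\frac{Z_k'}{S_k},\qquad A_k=\frac{S_k'}{S_k},\tag{12}$$
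with $R_0=\lambda_0=0$. Given all the $B_k$, the variables $S_k\sim\chi_{B_k}$, $S_k'\sim\chi_{B_k-1}$ and $Z_k'\sim\mathcal N(0,1)$ are mutually independent. In this step we condition on values $B_k\ge\ell/4$.

We have $\mathbb EA_k=1$ and $\operatorname{Var}A_k=1/(B_k-2)\le C/\ell$. By the central limit theorem, $|A_k-1|\ge c/\sqrt\ell$ with probability at least $c$. Hence
$$\mathbb E\sqrt{A_k}=1-\tfrac12\mathbb E(\sqrt{A_k}-1)^2\le1-c/\ell.$$
For $k\le\ell$, (12) gives $\mathbb ER_k^2\le C\ell$. For $k>\ell$, it gives $R_k^2=R_{k-\ell}^2\prod_{i=k-\ell+1}^kA_i^2+R'^2$ with $\mathbb ER'^2\le C\ell$. Thus $\mathbb E\sqrt{R_k}\le e^{-c}\,\mathbb E\sqrt{R_{k-\ell}}+C\ell^{1/4}$, and so
$$\sup_k\mathbb E\sqrt{R_k}\le C\ell^{1/4}.$$
By Markov's inequality, both $R_\beta$ and the median of $R_0,\dots,R_{\beta-1}$ are $\lesssim\sqrt\ell$.

Consider the martingale sum $M=\sum_{k=1}^\beta(A_k-1)\sqrt{1+R_{k-1}^2}$. By (12),
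$$R_\beta-M=\sum_{k<\beta}\Big(\sqrt{1+R_k^2}-R_k\Big)\ge\sum_{k<\beta}\frac1{1+2R_k}.$$
Therefore $\beta/\sqrt\ell\lesssim|M|+\sqrt\ell$.

Let $Q^2=\ell^{-1}\sum_{k<\beta}(1+R_k^2)$. The predictable quadratic variation of $M$ is at most $CQ^2$. For deterministic $q$, stop the martingale before the running sum defining $Q^2$ exceeds $q^2$. Chebyshev's inequality gives
$$\Pr[|M|>\Lambda q,\ Q\le q]\le C/\Lambda^2.$$
Taking $q=\beta/(\Lambda^2\sqrt\ell)$ with $\Lambda$ large shows that $\beta/\sqrt\ell\lesssim Q+\sqrt\ell$.

Finally, $\langle V(x),\dot G\rangle=\lambda_\beta+R_\beta\xi$ for an independent Cauchy variable $\xi$. Given $\xi$ and all the $S_k,S_k'$, this is Gaussian with variance $\sum_k(1+R_{k-1}^2)/S_k^2$. The variance is at least $Q^2/2$ unless some $S_k^2>2\ell$, which has probability at most $\beta(2/e)^{\ell/2}\to0$. Since the Gaussian density is bounded, $Q\lesssim|\langle V(x),\dot G\rangle|\lesssim\|V(x)\|$. This proves step 3.

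**Step 4: the early layers separate the gradients.** Let $m=\lfloor\alpha\ell\rfloor$ for a small fixed $\alpha<c_0$, and let $V^\circ=(V_1,\dots,V_m)$. Apply proposition A.2, with $C\epsilon\le1/20$, to all three pairs of inputs. The left side of (11) is nonnegative and decreases with the input angle. It is therefore at most $1/4+o(1)$, uniformly over angles at least $c_0$. For large $\ell$, with probability at least $1-Ce^{-c/\alpha}-o(1)$,
$$|\cos(V^\circ(x),V^\circ(y))|\le\frac{1/4+1/20+o(1)}{19/20}\le\frac12.$$
Also,
$$\|V^\circ(x)\|^2=\sum_{p=1}^mZ_p^{-2}\ge\frac{m^2}{\sum_{p=1}^mZ_p^2}.$$
By Markov's inequality this is at least $\alpha m$ with probability at least $1-\alpha-o(1)$. On these events, the distance from $V^\circ(x)$ to the line $\mathbb RV^\circ(y)$ is at least $c\alpha\sqrt\ell$. The failure probability can be made arbitrarily small through the choice of $\alpha$.

**Conclusion.** In the original scaling, $\nabla_Wg(z)=\sqrt{\kappa\ell}\,g(z)V^*(z)$, where
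$$V^*=\big(\sqrt{d/(\kappa\ell)}\,V_0,\ V_1,\dots,V_\beta\big).$$
Since $d\le\kappa\ell^2$ and $\|V_0\|,\|V_\beta\|\lesssim1$, we have $\|V^*-(V,0)\|\lesssim\sqrt\ell$. So steps 1 to 3 also hold for $V^*$.

For the lower bound, steps 4 and 1 give
$$\sqrt\ell\lesssim\operatorname{dist}\big(V^*(x),\mathbb RV^*(y)\big)=\sqrt{1-\Gamma^2}\,\|V^*(x)\|\lesssim\sqrt{1-|\Gamma|}\;\frac\beta{\sqrt\ell}.$$

The upper bound is trivial if $\beta<\ell$. Otherwise, let $\varrho\le2$ be the distance between the unit vectors along $V^*(x)$ and $V^*(y)$. Steps 3 and 2 give
$$\varrho\,\frac\beta{\sqrt\ell}\lesssim\varrho\,\big(\|V^*(x)\|+\sqrt\ell\big)\le2\|V^*(x)-V^*(y)\|+2\sqrt\ell\lesssim\sqrt\ell.$$
When the two outputs have the same sign, $1-\Gamma=\varrho^2/2$. Hence $1-\Gamma\lesssim(\ell/\beta)^2$. $\square$

**Proof of corollary 2.** Let $\Gamma_{ij}=\cos(\nabla_Wg(x_i),\nabla_Wg(x_j))$. For the logistic loss,
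$$1-\hat\eta=\min_{i\ne j}\big(1+\mathcal C(x_i)\mathcal C(x_j)\Gamma_{ij}\big).$$
This is at least $\min_{i\ne j}(1-|\Gamma_{ij}|)$, and at most $1-\Gamma_{ij}$ for any pair with opposite labels. Theorem 2 and a union bound give the second assertion.

That assertion gives $\hat\eta\to1$ when $\beta/\ell\to\infty$. It also excludes this convergence along any subsequence on which $\beta/\ell$ has a positive finite limit. Corollary 1 excludes it when the limit is zero. $\square$

## B Technical lemmas

We use the terms of appendix A.2, with $r=\epsilon^2/\tau_m\ge1$ and $\epsilon\le c$.

**Lemma B.1.** *Let $X$ be a fluctuation and $Y$ a remainder. It is likely that $X$ is negligible and that $\sum X_k^2+\sum|Y_k|=O(\epsilon^2)$.*

*Proof.* Take $\lambda=\epsilon/\tau_m$. Then $\lambda\le\epsilon\ell_k$ for all $k\le m$, and $\lambda^2\tau_m=\lambda\epsilon=r$. The processes $\exp(\pm\lambda\sum X_k-C\lambda^2\sum1/\ell_k)$ are nonnegative supermartingales. By the maximal inequality, all partial sums of $X$ are at most $(C+1)\epsilon$ in absolute value, except with probability $2e^{-r}$. So $X$ is negligible.

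Minkowski's inequality gives $\|\sum|Y_k|\|_r\le Cr\tau_m=C\epsilon^2$. By Markov's inequality, the sum exceeds $eC\epsilon^2$ with probability at most $e^{-r}$. Finally, the moment generating function bound and $r\le\ell_k$ give $\|X_k\|_{2r}\le C\sqrt{r/\ell_k}$. So $(X_k^2)$ is itself a remainder. $\square$

**Lemma B.2.** *Suppose $e_k=\alpha_ke_{k-1}+\xi_k$ with $\alpha_k\in[0,1]$, and every interval sum of $\xi$ is at most $\epsilon$ in absolute value. Then $|e_k-e_0\prod_{j\le k}\alpha_j|\le\epsilon$.*

*Proof.* The difference equals $\sum_{j\le k}w_j\xi_j$, where $w_j=\prod_{i=j+1}^k\alpha_i$. These weights satisfy $0\le w_1\le\dots\le w_k=1$. Summation by parts writes the difference as a convex combination of the sums $\xi_j+\dots+\xi_k$. $\square$
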